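# On the Size of Ideal Formulations for Two-Sided Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sided chance constraint with $m$ scenarios gives rise to an intersection of two mixing sets. Under the data assumptions of Liu, Kılınç-Karzan and Küçükyavuz, its convex hull has an extended formulation of size $O(m)$. We show that this does not extend to the convex hull of the whole program, taken in the space of its decision variables and scenario indicators. Suppose that the scenarios are equally likely and the risk level is fixed. With $\Theta(m)$ nonnegative decision variables and nonnegative coefficients, the worst-case extension complexity is $\Theta(m^2)$. The lower bound applies to every formulation built from three-dimensional convex cones, including second-order cone formulations. For such formulations, the worst-case size is also $\Theta(m^2)$ with only six decision variables, restricted to one fixed compact convex set, if the scenario values may have $O(m\log m)$ bits. In contrast, the cardinality-constrained mixing set of a one-sided constraint has worst-case linear extension complexity $\Theta(m\log m)$.

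**Keywords:** mixing sets, two-sided chance constraints, cardinality constraint, extended formulations, lower bounds

## 1. Introduction

Let $[m]=\{1,\dots,m\}$, and let $\mathcal P$ be the set of $(y_p,y_d,\mathbf z)\in\mathbb R^2\times\{0,1\}^m$ satisfying

$$y_p+y_d+w_jz_j\ge w_j,\qquad j\in[m],\tag{1a}$$
$$y_p-y_d+(v_j+u_d)z_j\ge v_j,\qquad j\in[m],\tag{1b}$$
$$y_p\ge0,\qquad 0\le y_d\le u_d.\tag{1c}$$

Following Liu, Kılınç-Karzan and Küçükyavuz [17], we assume throughout that $u_d\ge w_j\ge v_j\ge0$ for all $j$. When $z_j=1$, the two rows of scenario $j$ follow from (1c).

This set comes from the chance constraint $\mathbb P(|\mathbf d^\top\mathbf x-h|\le\mathbf p^\top\mathbf x-q)\ge1-\epsilon$, where $(h,q)$ has $m$ outcomes, $w_j=q_j+h_j$ and $v_j=q_j-h_j$. If the outcomes are equally likely, then at most $k=\lfloor\epsilon m\rfloor$ of them may be violated. For decisions in a convex set $X\subseteq\mathbb R^n$, the feasible region of the deterministic equivalent is

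$$\mathcal F(X)=\Big\{(\mathbf x,\mathbf z)\in X\times\{0,1\}^m:\ (\mathbf p^\top\mathbf x,\mathbf d^\top\mathbf x,\mathbf z)\in\mathcal P,\ \sum_{j}z_j\le k\Big\}.$$

We assume $1\le k<m$ and put $\bar k=\min\{k,m-k\}$. The model tested in [17] is $\mathcal F(\mathbb R^n_+)$ with $\mathbf p,\mathbf d\ge\mathbf 0$ and $n=5$.

The mixing inequalities of Atamtürk et al. [3] and Günlük and Pochet [14] convexify a single mixing set. Liu et al. [17] describe $\operatorname{conv}(\mathcal P)$ by two families of mixing inequalities and one new family. Kılınç-Karzan et al. [15] identify these families as polymatroid inequalities. Each can be written with $O(m)$ constraints in an extended space, using the formulation for mixing sets given, for example, in [19]. Liu et al. leave open the extension to several shared continuous variables with general coefficients, and the strengthening under a cardinality constraint. The set $\mathcal F(X)$ has both features.

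Valid inequalities for mixing sets with a cardinality or knapsack constraint are developed in [1, 7, 16, 18, 23]. For one row, Küçükyavuz [16] gives an exact formulation of size $O(km)$ based on the disjunctive method of Balas [4]. The same method gives size $O(k^2(m+n))$ for $\mathcal F(\mathbb R^n_+)$, which is cubic when $k$ and $n$ are proportional to $m$. Conforti et al. [6] show that the number of variables in Balas' formulation cannot be substantially reduced for general unions of polytopes. We are not aware of a published superlinear lower bound for the structured sets considered here.

Table 1 summarizes our results. The first two rows show that, in the worst case, no exact formulation is asymptotically smaller than the list of all pairs of right-hand-side values. The last row shows that this quadratic growth requires both sides of the constraint.

**Table 1:** Worst-case formulation size for fixed $\epsilon\in(0,1)$.

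| Set | Formulations | Lower bound | Upper bound |
|---|---|---|---|
| $\mathcal F(\mathbb R^n_+)$, $n\ge2$, $\mathbf p,\mathbf d\ge\mathbf 0$ | linear or conic | $\Omega(m\min\{m,n\})$ | $O(m^2+mn)$ |
| $\mathcal F(X)$, one fixed compact $X\subset\mathbb R^6$ | conic | $\Omega(m^2)$ | $O(m^2)$ |
| $\mathcal F(X)$, polytopes $X\subset\mathbb R^6$ with linear formulations of size $O(\log m)$ | linear or conic | $\Omega(m^2)$ | $O(m^2\log m)$ |
| One mixing set with a cardinality constraint | linear | $\Omega(m\log m)$ | $O(m\log m)$ |

Section 2 fixes the notion of size. Section 3 proves the quadratic lower bounds, and Section 4 gives the upper bounds. Section 5 treats one-sided constraints, and Section 6 states what remains open.

## 2. Preliminaries

A *conic formulation of size $N$* expresses a convex set $C$ as an affine image of

$$\Xi=\{\boldsymbol\xi\in\mathbb R^f\times\mathcal K_1\times\dots\times\mathcal K_N:\ A\boldsymbol\xi=\mathbf b\},$$

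where each $\mathcal K_\nu$ is a closed convex cone of dimension at most three. This covers exponential cones, and also second-order cones of any dimension after the usual splitting into three-dimensional ones. The formulation is *linear* if every $\mathcal K_\nu$ is a half-line, in which case $N$ counts inequalities.

For a set $S$, let $\operatorname{xc}(S)$ and $\operatorname{cxc}(S)$ be the least sizes of a linear and of a conic formulation of $\operatorname{conv}(S)$. Thus $\operatorname{cxc}(S)\le\operatorname{xc}(S)$. Taking an affine image of a convex set, or intersecting it with an affine subspace, increases neither quantity.

A *face* of a possibly nonconvex set $S$ is a subset obtained in finitely many steps of the following kind: choose an affine function that is nonnegative on the current set, and keep its zeros. The convex hull of a face is the intersection of $\operatorname{conv}(S)$ with an affine subspace. Lower bounds for a face therefore apply to $S$.

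Our first tool is an approximate form of the fooling-set bound [11]. It combines the factorization theorems of [13, 22] with the rank argument of Dietzfelbinger et al. [8]. Lower bounds for products of small cones were studied earlier by Fawzi and Parrilo [10].

**Lemma 2.1.** *Let $\ell_1,\dots,\ell_L$ be affine functions that are nonnegative on $S$, let $o_1,\dots,o_L\in S$, and put $M_{ij}=\ell_i(o_j)$. Suppose that $M_{ii}>0$ for all $i$ and*

$$M_{ij}M_{ji}\le L^{-3}M_{ii}M_{jj}\qquad\text{for all }i\ne j.\tag{2}$$

*Then $\operatorname{xc}(S)\ge L-1$ and $\operatorname{cxc}(S)\ge(L-1)/9$.*

Let $\operatorname{top}_i(\mathbf c)$ be the sum of the $i$ largest entries of $\mathbf c$. The second tool is a restatement of Goemans' sorting-network construction [12].

**Lemma 2.2.** *The cone $\mathcal T_N=\{(\mathbf c,\mathbf S)\in\mathbb R^N\times\mathbb R^{N+1}:S_i\ge\operatorname{top}_i(\mathbf c),\ i=0,\dots,N\}$ has a homogeneous linear formulation of size $O(1+N\log(N+1))$.*

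Both lemmas are proved in the appendices. From now on we write

$$\mathbf y(\mathbf x)=(y_1,y_2)=\big((\mathbf p+\mathbf d)^\top\mathbf x,\ (\mathbf p-\mathbf d)^\top\mathbf x\big),$$

so that $z_j=0$ enforces $\mathbf y\ge(w_j,v_j)$. We also write $(t)_+=\max\{t,0\}$, and $\mathbf 1[\cdot]$ for an indicator.

## 3. Quadratic Lower Bounds

**Theorem 3.1.** *For all $1\le k<m$ and $n\ge2$, there is an instance with $\mathbf p,\mathbf d\ge\mathbf 0$ and half-integer data of magnitude $O(m^3)$ such that*

$$\operatorname{xc}(\mathcal F(\mathbb R^n_+))\ge L-1,\qquad\operatorname{cxc}(\mathcal F(\mathbb R^n_+))\ge(L-1)/9,$$

*where $L=\lceil\bar k/2\rceil\cdot\min\{\lfloor n/2\rfloor,\lfloor\bar k/2\rfloor+1\}$.*

The next theorem shows that the number of decision variables need not grow when side constraints are present. For a compact convex set $G\subset\mathbb R^2$, define

$$X(G)=\{\mathbf x\in\mathbb R^6:\ (x_1,x_2,x_3),(x_4,x_5,x_6)\in\operatorname{cone}(\{1\}\times G),\ x_1+x_4=1\}.$$

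We use the parabolic segment $G_\infty=\{(t,t'):t^2\le t'\le t\}$ and its inscribed polygons $G_s=\operatorname{conv}\{(i/s,i^2/s^2):i=0,\dots,s\}$. The cone over $G_\infty$ is given by $x_2^2\le x_1x_3$ and $0\le x_3\le x_2\le x_1$. Hence $X(G_\infty)$ is compact and has a second-order cone formulation of constant size. Bogomolov et al. [5, Lemma 1] show that $\operatorname{xc}(G_s)\le2\lfloor\log_2s\rfloor+2$ for $s\ge2$, and so $\operatorname{xc}(X(G_s))=O(\log2s)$.

**Theorem 3.2.** *Let $\bar k\ge2$, and let $G$ be $G_\infty$ or $G_{\lfloor\bar k/2\rfloor}$. There is an instance, with fixed vectors $\mathbf p,\mathbf d\ge\mathbf 0$ and rational scenario values of $O(m\log m)$ bits each, such that*

$$\operatorname{xc}(\mathcal F(X(G)))\ge\bar k^2/4-1,\qquad\operatorname{cxc}(\mathcal F(X(G)))\ge(\bar k^2/4-1)/9.$$

Both proofs use the same scenarios. We first pass to a face on which $\mathbf y$ ranges over a grid. We then find a smaller face on which certain products of the two grid coordinates are affine functions.

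### 3.1 A Face Indexed by a Grid

Let $r\ge1$ and $s\ge0$ be integers with $r+s\le\bar k$. Choose numbers

$$0\le V_0<\dots<V_r\le W_0<\dots<W_s=u_d.$$

The scenarios $(w_j,v_j)$ are of three types:

- $(W_i,V_0)$ for $i\in[s]$, whose binary variable we write as $1-\alpha_i$;
- $(W_0,V_j)$ for $j\in[r]$, whose binary variable we write as $1-\beta_j$;
- $m-r-s$ copies of $(W_0,V_0)$. The binary variables of the first $r+s$ copies are $\gamma_1,\dots,\gamma_{r+s}$.

**Lemma 3.1.** *For these scenarios, $\mathcal F(X)$ has a face $\mathcal F'$ on which the binary variables other than $\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma$ are constant. It consists of the points with $\mathbf x\in X$ that satisfy*

$$\mathbf y(\mathbf x)=(W_a,V_b),\qquad\alpha_i=\mathbf 1[i\le a],\qquad\beta_j=\mathbf 1[j\le b],\qquad\sum_l\gamma_l=a+b$$

*for some label $(a,b)\in\{0,\dots,s\}\times\{0,\dots,r\}$. Every function of $a$ alone, or of $b$ alone, is affine on $\mathcal F'$.*

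*Proof.* Among the remaining $m-2(r+s)$ copies, fix $k-r-s$ variables at one and $m-k-r-s$ variables at zero. The cardinality constraint becomes $\sum_l\gamma_l\le\sum_i\alpha_i+\sum_j\beta_j$, and we require equality.

Since $k<m$, some scenario is enforced at every feasible point, so $\mathbf y\ge(W_0,V_0)$. Let $a$ be the largest index with $\alpha_a=1$, or zero if there is none. Then

$$y_1\ge W_a\ge W_0+\sum_{i=1}^s(W_i-W_{i-1})\alpha_i.$$

The outer expressions are equal exactly when $y_1=W_a$ and $\alpha_i=\mathbf 1[i\le a]$ for all $i$. We impose this equality and its analogue for $y_2$ and $\boldsymbol\beta$.

Conversely, every point of the stated form is feasible. In particular, (1c) holds because $0\le V_b\le W_a\le u_d$.

Finally, $\mathbf 1[a=i]=\alpha_i-\alpha_{i+1}$ on $\mathcal F'$, where $\alpha_0=1$ and $\alpha_{s+1}=0$. The same holds for $b$ and $\boldsymbol\beta$. □

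**Lemma 3.2.** *Put $L=(s+1)r$, and let $\mathcal F^*$ be a face of $\mathcal F'$ on which every label occurs. Let $0\le B_0<\dots<B_r$. For $i=0,\dots,s$, let $\lambda_i$ be a function with $\lambda_i(i)=0$ and $1\le\lambda_i(a)\le\Lambda$ for $a\ne i$. Suppose that each product $\lambda_i(a)B_b$ is affine on $\mathcal F^*$, and that either*

*(i) $\Lambda=1$, or*

*(ii) $B_j\ge(1+\Lambda L^2)B_{j-1}$ for all $j\in[r]$.*

*Then $\operatorname{xc}(\mathcal F(X))\ge L-1$ and $\operatorname{cxc}(\mathcal F(X))\ge(L-1)/9$.*

*Proof.* For $i\in\{0,\dots,s\}$ and $j\in[r]$, the function

$$\ell_{ij}=\lambda_i(a)B_b+B_j\mathbf 1[a=i]-\min\{B_b,B_j\}$$

is affine on $\mathcal F^*$. If $a=i$, then it equals $(B_j-B_b)_+$. If $a\ne i$, then it lies between $0$ and $\Lambda B_b$. Let $o_{ij}\in\mathcal F^*$ have label $(i,j-1)$, so that

$$\ell_{ij}(o_{ij})=B_j-B_{j-1}>0.$$

We verify (2) for distinct pairs $(i,j)$ and $(i',j')$, named so that $j\le j'$.

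- Suppose $i=i'$. Then $j\le j'-1$, and $\ell_{ij}(o_{ij'})=(B_j-B_{j'-1})_+=0$.
- Suppose $i\ne i'$ and (i) holds. Then $\ell_{i'j'}(o_{ij})=B_{j-1}-\min\{B_{j-1},B_{j'}\}=0$.
- Suppose $i\ne i'$ and (ii) holds. Then
$$\ell_{ij}(o_{i'j'})\,\ell_{i'j'}(o_{ij})\le\Lambda^2B_{j'-1}B_{j-1}\le L^{-4}(B_{j'}-B_{j'-1})(B_j-B_{j-1}).$$

Lemma 2.1, applied to $\mathcal F^*$, gives the claim. □

### 3.2 Proofs of the Lower Bounds

In the first proof, we want a face on which each value of $a$ uses its own pair of decision variables. The inequality that selects this pair contains the term $-2ab$, which is not affine. The cardinality constraint supplies the term $(a+b)^2$, and the two cross terms cancel.

*Proof of Theorem 3.1.* Take $r=\lceil\bar k/2\rceil$ and $s=\min\{\lfloor n/2\rfloor-1,\lfloor\bar k/2\rfloor\}$, and set

$$V_b=r(s+1)+b,\qquad W_a=(a+1)V_r.$$

Use $2(s+1)$ decision variables $x_i,x_i'$, for $i=0,\dots,s$, with

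$$\mathbf y(\mathbf x)=\sum_{i=0}^s\big(x_i(W_i,V_0)+x_i'(W_i,V_r)\big).$$

The entries of $\mathbf p$ and $\mathbf d$ have the form $(W_i\pm V_j)/2$, so they are nonnegative half-integers of magnitude $O(m^3)$. Any further variables repeat the first column, and we restrict to the face on which they vanish.

For $l\in[s]$ we have $lr<V_0$, which is equivalent to $V_r/W_l<V_0/W_{l-1}$. Choose $\rho_l$ strictly between these two ratios, and define the linear functions

$$g_a(\mathbf y)=2\sum_{l=1}^a(\rho_ly_1-y_2),\qquad a=0,\dots,s.$$

At either column $(W_i,V_0)$ or $(W_i,V_r)$, the $l$-th summand is positive for $l\le i$ and negative for $l>i$. At both columns, therefore, $a=i$ is the unique maximizer of $g_a$. Let

$$\tau(\mathbf x)=\sum_{i=0}^s\big(g_i(W_i,V_0)x_i+g_i(W_i,V_r)x_i'\big).$$

Since $\mathbf x\ge\mathbf 0$, a point of $\mathcal F'$ with label $(a,b)$ satisfies

$$\tau(\mathbf x)\ge g_a(\mathbf y(\mathbf x))=g_a(W_a,V_0)-2ab.\tag{3}$$

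Equality holds exactly when all decision variables other than $x_a,x_a'$ vanish. In that case, $\mathbf y(\mathbf x)=(W_a,V_b)$ forces $x_a=1-b/r$ and $x_a'=b/r$.

The vector $\boldsymbol\gamma$ has exactly $a+b$ ones, so

$$\sum_{l=1}^{r+s}(2l-1)\gamma_l\ge(a+b)^2,\tag{4}$$

with equality exactly when these are its first $a+b$ entries. Adding (3) and (4) gives

$$\tau(\mathbf x)+\sum_{l=1}^{r+s}(2l-1)\gamma_l\ge\big(g_a(W_a,V_0)+a^2\big)+b^2.\tag{5}$$

The right-hand side is a function of $a$ plus a function of $b$, so it is affine on $\mathcal F'$ by Lemma 3.1. Hence equality in (5) defines a face $\mathcal F^*$, which has exactly one point for each label.

On $\mathcal F^*$ we have $rx_i'=b\,\mathbf 1[a=i]$. Consequently $b\,\mathbf 1[a\ne i]=b-rx_i'$ is affine there. Now apply Lemma 3.2(i) with $B_b=b$ and $\lambda_i(a)=\mathbf 1[a\ne i]$. □

*Proof of Theorem 3.2.* Take $r=\lceil\bar k/2\rceil$ and $s=\lfloor\bar k/2\rfloor$, so that $L=(s+1)r\ge\bar k^2/4$. Define

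$$y_1=x_1+x_2+x_4+x_5,\qquad y_2=x_4,\qquad W_a=1+a/s,\qquad V_b=(1+s^2L^2)^{b-r}.$$

Then $\mathbf p,\mathbf d\ge\mathbf 0$ and $V_r=W_0=1$, and the data have the stated bit length.

For $t\in\mathbb R$, let $e_t(x_1,x_2,x_3)=x_3-2tx_2+t^2x_1$. Since

$$e_t(1,\theta,\theta')=(\theta'-\theta^2)+(\theta-t)^2,$$

this linear function is nonnegative on $\operatorname{cone}(\{1\}\times G)$, and it vanishes there only at multiples of $(1,t,t^2)$.

Consider a point of $\mathcal F'$ with label $(a,b)$, and put $t=a/s$. Because $x_1+x_4=1$ and $x_2+x_5=t$,

$$x_3+x_6-(a/s)^2=e_t(x_1,x_2,x_3)+e_t(x_4,x_5,x_6)\ge0.$$

The left-hand side is affine on $\mathcal F'$, so its zeros form a face $\mathcal F^*$. This face is described by

$$(x_1,x_2,x_3)=(1-V_b)(1,t,t^2),\qquad(x_4,x_5,x_6)=V_b(1,t,t^2).$$

These vectors belong to $X(G)$ for both choices of $G$, so every label occurs. On $\mathcal F^*$,

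$$s^2e_{i/s}(x_4,x_5,x_6)=(a-i)^2V_b.$$

Lemma 3.2(ii) now applies with $B_b=V_b$, $\lambda_i(a)=(a-i)^2$ and $\Lambda=s^2$. □

## 4. Extended Formulations of Quadratic Size

**Theorem 4.1.** *For every instance, the following bounds hold.*

*(i) If $X$ is compact and convex, then $\operatorname{cxc}(\mathcal F(X))=O\big(m\log m+k^2(1+\operatorname{cxc}(X))\big)$. The same holds with $\operatorname{xc}$ on both sides.*

*(ii) If $\mathbf p,\mathbf d\ge\mathbf 0$, then $\operatorname{xc}(\mathcal F(\mathbb R^n_+))=O(m\log m+k^2+kn)$.*

Order the scenarios once by nonincreasing $w_j$ and once by nonincreasing $v_j$. For $\omega=(a,b)\in\{0,\dots,k\}^2$, let $J_\omega$ be the union of the first $a$ scenarios in the first order and the first $b$ in the second. Let $\mathcal W=\{\omega:|J_\omega|\le k\}$. For $\omega\in\mathcal W$, define the integral polytope

$$Z_\omega=\Big\{\mathbf z\in[0,1]^m:\ z_j=1\text{ for }j\in J_\omega,\ \sum_jz_j\le k\Big\}.$$

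Let $X_\omega$ consist of the $\mathbf x\in X$ that satisfy (1c) and for which $y_1$ and $y_2$ are at least the $(a+1)$-th largest $w_j$ and the $(b+1)$-th largest $v_j$, respectively. Then

$$\mathcal F(X)=\bigcup_{\omega\in\mathcal W}X_\omega\times(Z_\omega\cap\{0,1\}^m).\tag{6}$$

The standard disjunctive formulation of (6) makes a copy of $\mathbf z$ for each $\omega$. The next result avoids these copies. Its recursion resembles the reduction used in Eppstein's offline algorithm for minimum spanning trees [9].

**Proposition 4.1.** *The cone $\mathcal E=\{(\boldsymbol\mu,\mathbf z):\boldsymbol\mu\in\mathbb R_+^{\mathcal W},\ \mathbf z\in\sum_\omega\mu_\omega Z_\omega\}$ has a linear formulation of size $O(m\log m+k^2)$.*

*Proof.* By Farkas' lemma, a homogeneous linear formulation of a cone yields one of the same size for its polar. It therefore suffices to formulate the conditions $\sigma_\omega\ge\max\{\mathbf c^\top\mathbf z:\mathbf z\in Z_\omega\}$, for $\omega\in\mathcal W$, in the variables $(\boldsymbol\sigma,\mathbf c)$.

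Regard the scenarios as items with values $c_j$, and add $k$ items of value zero. Let $U_\omega$ be the set of items outside $J_\omega$, and let $\kappa_\omega=k-|J_\omega|$. After subtracting $\sum_{j\in J_\omega}c_j$ from $\sigma_\omega$, the conditions read

$$\sigma_\omega\ge\operatorname{top}_{\kappa_\omega}(\mathbf c|_{U_\omega}).\tag{7}$$

*Reduction.* Consider a system of the form (7), indexed by a nonempty set $Q$, with $0\le\kappa_\omega\le|U_\omega|$. Put

$$C=\bigcap_{\omega\in Q}U_\omega,\qquad N_\omega=U_\omega\setminus C,\qquad N=\bigcup_{\omega\in Q}N_\omega.$$

Let $\kappa^-$ and $\kappa^+$ be the least and greatest $\kappa_\omega$ on $Q$. Set $i_0=\max\{0,\kappa^--|N|\}$ and $i_1=\min\{|C|,\kappa^+\}$. Distinguishing the number $i$ of items taken from $C$ gives

$$\operatorname{top}_{\kappa_\omega}(\mathbf c|_{U_\omega})=\max_i\big\{\operatorname{top}_i(\mathbf c|_C)+\operatorname{top}_{\kappa_\omega-i}(\mathbf c|_{N_\omega})\big\},\tag{8}$$

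where $i_0\le i\le i_1$ and $0\le\kappa_\omega-i\le|N_\omega|$.

Introduce variables $\mathbf S$ with $(\mathbf c|_C,\mathbf S)\in\mathcal T_{|C|}$. Replace $C$ by a set $C'$ of new items with values $S_i-S_{i-1}$ for $i_0<i\le i_1$, and replace (7) by

$$\sigma_\omega-S_{i_0}\ge\operatorname{top}_{\kappa_\omega-i_0}(\mathbf c|_{C'\cup N_\omega}),\qquad\omega\in Q.\tag{9}$$

The right-hand side of (9) expands as in (8), over the same values of $i$. For each such $i$,

$$S_{i_0}+\operatorname{top}_{i-i_0}(\mathbf c|_{C'})\ge S_i\ge\operatorname{top}_i(\mathbf c|_C).$$

Thus (9) implies (7). If $S_i=\operatorname{top}_i(\mathbf c|_C)$ for all $i$, then the new values are nonincreasing and both inequalities are equalities. So (7) holds if and only if (9) holds for some admissible $\mathbf S$. The new system again has the form (7), and it involves at most $2|N|+\kappa^+-\kappa^-$ items.

*Recursion.* Enclose $\{0,\dots,k\}^2$ in a square grid whose side is a power of two less than $2(k+1)$. Apply the reduction to all of $\mathcal W$. Then split the square into four, and recurse on each part that meets $\mathcal W$.

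Within a square of side $D$, all sets $J_\omega$ lie between two sets that differ in at most $2D$ elements. Hence $|N|\le2D$ and $\kappa^+-\kappa^-\le2D$ for that square. Earlier reductions do not affect these bounds, because they replace only common items and shift all $\kappa_\omega$ equally. The reduction for this square therefore leaves at most $6D$ items. When $D=1$, it leaves no items, and (9) is one linear inequality.

By Lemma 2.2, the first reduction costs $O(m\log m)$ inequalities. Every later square of side $D$ inherits at most $12D$ items and costs $O(D\log2D)$. There are $O(k^2/D^2)$ such squares. Summing over $D=1,2,4,\dots$ gives $O(k^2)$. □

*Proof of Theorem 4.1.* (i) Set $\mu_\omega=0$ for the empty sets $X_\omega$ and omit them. By (6), the convex hull is described by

$$\mathbf x=\sum_\omega\mathbf x^\omega,\qquad\mathbf x^\omega\in\mu_\omega X_\omega,\qquad\sum_\omega\mu_\omega=1,\qquad(\boldsymbol\mu,\mathbf z)\in\mathcal E.$$

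To express $\mathbf x^\omega\in\mu_\omega X_\omega$, multiply all constant terms in a formulation of $X_\omega$ by $\mu_\omega$. This is also correct at $\mu_\omega=0$, since $X_\omega$ is nonempty and bounded. Each $X_\omega$ is obtained from $X$ by five inequalities, so Proposition 4.1 gives the bound.

(ii) A variable with $p_i=d_i=0$ contributes only a factor $\mathbb R_+$ and can be set aside. Scale the other variables so that $p_i+d_i=1$, and put $t_i=p_i-d_i$. Every nonempty $X_\omega$ is a pointed polyhedron with recession cone $R=\{\mathbf x\ge\mathbf 0:\mathbf d^\top\mathbf x=0\}$.

Let $\Pi$ be the set of images $\mathbf y(\mathbf x)$ of the vertices of all the $X_\omega$. Apart from $\mathbf x\ge\mathbf 0$, these polyhedra are defined by half-planes in the $\mathbf y$-plane. Their boundaries are among $2k+3$ lines: $k+1$ vertical lines, $k+1$ horizontal lines, and $y_1-y_2=2u_d$. A vertex has at most two positive coordinates. If it has two, its image is a crossing of two of these lines. If it has one, its image is a crossing of a line with the ray of a column. Otherwise its image is the origin. Hence $|\Pi|=O(k^2+kn)$.

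For $\mathbf y\in\Pi$, let $X_{\mathbf y}=\{\mathbf x\ge\mathbf 0:\mathbf y(\mathbf x)=\mathbf y\}$ and

$$\omega(\mathbf y)=\big(|\{j:w_j>y_1\}|,\ |\{j:v_j>y_2\}|\big).$$

If $\mathbf y$ comes from $X_\omega$, then $\omega(\mathbf y)\le\omega$ componentwise. So $\omega(\mathbf y)\in\mathcal W$ and $Z_\omega\subseteq Z_{\omega(\mathbf y)}$. Also $X_{\mathbf y}\subseteq X_{\omega(\mathbf y)}$. It follows from (6) that

$$\operatorname{conv}(\mathcal F(\mathbb R^n_+))=\operatorname{conv}\Big(\bigcup_{\mathbf y\in\Pi}X_{\mathbf y}\times Z_{\omega(\mathbf y)}\Big)+R\times\{\mathbf 0\}.$$

Introduce convex multipliers $\nu_{\mathbf y}$, and let $\mu_\omega$ be the sum of those with $\omega(\mathbf y)=\omega$. Proposition 4.1 handles $\mathbf z$, and $R$ needs $n$ inequalities. It remains to express $\mathbf x\in\sum_{\mathbf y}\nu_{\mathbf y}X_{\mathbf y}$.

We use the finite case of Strassen's theorem [21]. Let $\chi$ and $\chi'$ be finitely supported measures on $\mathbb R$ with equal mass and equal first moment. Then $\chi$ can be split into parts, one for each atom of $\chi'$ and having that atom's mass and mean, if and only if

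$$\int(\theta-t)_+\,d\chi(\theta)\ge\int(\theta-t)_+\,d\chi'(\theta)\qquad\text{for all }t.$$

Let $\chi$ place mass $x_i$ at $t_i$, and let $\chi'$ place mass $\nu_{\mathbf y}y_1$ at $y_2/y_1$ for each $\mathbf y\ne\mathbf 0$. Coinciding atoms are divided proportionally. Both measures are supported in $[\min_it_i,\max_it_i]$, so the two integrals agree for $t$ outside this interval. Between consecutive values $t_l$, the left side is affine in $t$ and the right side is convex. It is therefore enough to test $t=t_l$. Thus $\mathbf x\in\sum_{\mathbf y}\nu_{\mathbf y}X_{\mathbf y}$ if and only if

$$\mathbf x\ge\mathbf 0,\qquad\mathbf y(\mathbf x)=\sum_{\mathbf y}\nu_{\mathbf y}\mathbf y,\qquad\sum_i(t_i-t_l)_+x_i\ge\sum_{\mathbf y}(y_2-t_ly_1)_+\nu_{\mathbf y}\quad\text{for all }l.$$

These are at most $2n$ further inequalities. □

Theorems 3.1, 3.2 and 4.1 give the first three rows of Table 1. In particular, we obtain two tight bounds.

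**Corollary 4.1.** *Fix $\epsilon\in(0,1)$ and let $k=\lfloor\epsilon m\rfloor$. For $n=\Theta(m)$ and $\mathbf p,\mathbf d\ge\mathbf 0$, the worst-case values of $\operatorname{xc}(\mathcal F(\mathbb R^n_+))$ and $\operatorname{cxc}(\mathcal F(\mathbb R^n_+))$ are $\Theta(m^2)$. The worst-case value of $\operatorname{cxc}(\mathcal F(X(G_\infty)))$ is also $\Theta(m^2)$.*

## 5. Comparison with One-Sided Chance Constraints

Let $w_1\ge\dots\ge w_m\ge0$, and consider the set studied in [16, 18]:

$$\mathcal Q=\Big\{(y,\mathbf z)\in\mathbb R_+\times\{0,1\}^m:\ y+w_jz_j\ge w_j\ \ (j\in[m]),\ \sum_jz_j\le k\Big\}.$$

**Theorem 5.1.** *We have $\operatorname{xc}(\mathcal Q)=O(m\log m)$. If $w_1>\dots>w_{k+1}$, then $\operatorname{xc}(\mathcal Q)\ge\log_2(\bar k!)$.*

*Proof.* For $t=0,\dots,k$, let $Z_t$ be the set of $\mathbf z\in[0,1]^m$ with $z_1=\dots=z_t=1$ and $\sum_jz_j\le k$. A point lies in $\operatorname{conv}(\mathcal Q)$ exactly when there are convex multipliers $\mu_0,\dots,\mu_k$ with $y\ge\sum_t\mu_tw_{t+1}$ and $\mathbf z\in\sum_t\mu_tZ_t$. Put $h_j=z_j-\sum_{t\ge j}\mu_t$. We claim that the condition on $\mathbf z$ is equivalent to

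$$0\le h_j\le\sum_{t<j}\mu_t\quad(j\in[m]),\qquad\operatorname{top}_i(\mathbf h)\le\sum_t\mu_t\min\{k-t,i\}\quad(i\in[m]).\tag{10}$$

The upper bound then follows from Lemma 2.2.

After its fixed ones are subtracted, $Z_t$ is the independence polytope of the matroid with rank function $\min\{k-t,|T\setminus[t]|\}$. A Minkowski sum of polymatroids is the polymatroid of the sum of their rank functions [20, Chapter 44]. Writing $h(T)=\sum_{j\in T}h_j$, the condition on $\mathbf z$ is therefore equivalent to $\mathbf h\ge\mathbf 0$ and

$$h(T)\le\sum_t\mu_t\min\{k-t,|T\setminus[t]|\}\qquad\text{for all }T\subseteq[m].\tag{11}$$

These inequalities imply (10). Conversely, assume (10) and fix $T$. The function $t\mapsto t+|T\setminus[t]|$ has increments in $\{0,1\}$. Let $\theta\le k$ be the first index at which it is at least $k$. The minimum in (11) equals $|T\setminus[t]|$ for $t<\theta$, and $k-t$ for $t\ge\theta$. If $\theta=0$, then (11) follows directly from (10). Otherwise $|T\setminus[\theta]|=k-\theta$, and (10) gives

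$$h(T\setminus[\theta])\le\sum_{t<\theta}\mu_t|T\setminus[\theta]|+\sum_{t\ge\theta}\mu_t(k-t),\qquad h(T\cap[\theta])\le\sum_{t<\theta}\mu_t\,|(T\cap[\theta])\setminus[t]|.$$

Their sum is (11), which proves the claim.

For the lower bound, take the face on which $\sum_jz_j=k$ and the strengthened mixing inequality

$$y+\sum_{j=1}^k(w_j-w_{j+1})z_j\ge w_1$$

of [18] is tight. If $\mathbf z$ begins with a maximal run of $t$ ones, then $y\ge w_{t+1}$. Tightness thus means that $y=w_{t+1}$ and $z_{t+1}=\dots=z_k=0$. The last $m-k$ coordinates may then be any binary vector with $k-t$ ones.

In the convex hull of this face, fixing $z_1,\dots,z_k$ fixes the multiplier of each $t$. Give equal weight to $t=k-\bar k,\dots,k$. The resulting slice is an average of hypersimplices. Up to scaling, it is the convex hull of the permutations of $(\bar k,\bar k-1,\dots,1,0,\dots,0)\in\mathbb R^{m-k}$, so it has at least $\bar k!$ vertices. As in [12], a polyhedron with $N$ inequalities has at most $2^N$ nonempty faces, and distinct vertices of a projection have distinct faces as preimages. Hence $2^N\ge\bar k!$. □

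Nonnegative decision variables add little in this case. For $\mathbf p\ge\mathbf 0$, the convex hull of $\{(\mathbf x,\mathbf z):\mathbf x\ge\mathbf 0,\ (\mathbf p^\top\mathbf x,\mathbf z)\in\mathcal Q\}$ is obtained by replacing $\mathcal Q$ with $\operatorname{conv}(\mathcal Q)$. Indeed, a convex decomposition of $(\mathbf p^\top\mathbf x,\mathbf z)$ lifts by rescaling $\mathbf x$, or by keeping $\mathbf x$ unchanged if $\mathbf p^\top\mathbf x=0$. The one-sided counterpart of the model in Theorem 3.1 therefore has a linear formulation of size $O(m\log m+n)$.

## 6. Future Directions

Our lower bounds concern exact descriptions in the $(\mathbf x,\mathbf z)$-space. They do not exclude small approximate formulations.

For $\mathcal F(\mathbb R^n_+)$, the bounds do not match when $n$ is far from $m$. The simplest open case is $\mathcal P$ with only the cardinality constraint added, which is $\mathcal F(\mathbb R^2_+)$ with $\mathbf p=(1,0)$ and $\mathbf d=(0,1)$. Since $w_j\ge v_j$, its projection onto $(y_p+y_d,\mathbf z)$ is $\mathcal Q$. For fixed $\epsilon$ and distinct $w_j$, Theorems 4.1 and 5.1 place its linear extension complexity between $\Omega(m\log m)$ and $O(m^2)$. We do not know the correct order. We also do not know whether Theorem 3.2 holds with scenario values of $O(\log m)$ bits.

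## Appendix A. Proof of Lemma 2.1

Take a formulation of $\operatorname{conv}(S)$ of size $N$, with feasible set $\Xi$ and affine map $\pi$. We may assume $N+1\le L$. Replace each $\mathcal K_\nu$ by the closed conic hull of the projection of $\Xi$ onto the $\nu$-th block. This leaves $\Xi$ unchanged, and a relative interior point of $\Xi$ now lies in the relative interior of every cone. Since $\ell_i\circ\pi\ge0$ on $\Xi$, conic duality gives $c_i\ge0$ and $\mathbf u_{i\nu}\in\mathcal K_\nu^*$ such that

$$\ell_i(\pi(\boldsymbol\xi))=c_i+\sum_{\nu=1}^N\mathbf u_{i\nu}^\top\boldsymbol\xi_\nu\qquad\text{for all }\boldsymbol\xi\in\Xi.$$

Evaluating at preimages of $o_1,\dots,o_L$ yields $M=M^0+\dots+M^N$, where all the matrices are entrywise nonnegative. The matrix $M^0$ has rank at most one. Every other $M^\nu$ has rank at most three, and at most one if the formulation is linear.

Assign each $i\in[L]$ to an index $\nu$ with $M^\nu_{ii}\ge M_{ii}/L$, and let $I_\nu$ be the resulting classes. For $i,j\in I_\nu$, put

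$$H_{ij}=\frac{M^\nu_{ij}M^\nu_{ji}}{M^\nu_{ii}M^\nu_{jj}}.$$

The matrix $H$ has unit diagonal, and by (2) its other entries lie in $[0,1/L]$. It is strictly diagonally dominant, so its rank is $|I_\nu|$. On the other hand, up to row and column scaling, $H$ is the entrywise product of a submatrix of $M^\nu$ and its transpose. Hence $|I_\nu|\le(\operatorname{rank}M^\nu)^2$. Summing over $\nu$ gives $L\le1+9N$ in general, and $L\le1+N$ in the linear case. □

## Appendix B. Proof of Lemma 2.2

There is a sorting network on $N$ inputs with $O(N\log(N+1))$ comparators [2]. Give each wire a variable, with $\mathbf c$ on the inputs. For a comparator with inputs $(a,b)$ and outputs $(a',b')$, impose

$$a'+b'=a+b,\qquad a'\ge a,\qquad a'\ge b.$$

On the final outputs $\mathbf o$, impose $o_1\ge\dots\ge o_N$ and $S_i\ge o_1+\dots+o_i$ for $i=0,\dots,N$.

Every point of $\mathcal T_N$ extends to a solution by running the network. Conversely, in any solution, $(a,b)$ is a convex combination of $(a',b')$ and $(b',a')$. Since $\operatorname{top}_i$ is convex and symmetric, it does not decrease across a comparator. Therefore $\operatorname{top}_i(\mathbf c)\le\operatorname{top}_i(\mathbf o)\le S_i$. □
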